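\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cTc}{\overline{\mathcal T}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\range}{\mathcal R}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\smax}{s_{\max}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lnorm}[1]{\lVert #1\rVert_{L^{2h}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vg}{\mathbf g}
\newcommand{\vr}{\mathbf r}
\newcommand{\vu}{\mathbf u}
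\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\vxi}{\boldsymbol\xi}
\newcommand{\mB}{\mathbf B}
\newcommand{\mD}{\mathbf D}
\newcommand{\mG}{\mathbf G}
\newcommand{\mH}{\mathbf H}
\newcommand{\mI}{\mathbf I}
\newcommand{\mM}{\mathbf M}
\newcommand{\mP}{\mathbf P}
\newcommand{\mQ}{\mathbf Q}
\newcommand{\mU}{\mathbf U}
\newcommand{\mW}{\mathbf W}
\newcommand{\mY}{\mathbf Y}
\newcommand{\rp}{\vr_{\parallel}}
\newcommand{\ro}{\vr_{\perp}}

\begin{document}

\title{A Short Proof for Noisy Subspace Clustering\\ via Matching Pursuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse subspace clustering (SSC) links each data point to a few other points that represent it well. These can be found cheaply by orthogonal matching pursuit (OMP) or matching pursuit (MP). Tschannen and B\"olcskei proved that the resulting algorithms, SSC-OMP and SSC-MP, make no false connections on noisy data, under a condition that allows the subspaces to intersect. We give one short proof for both algorithms. It makes no use of the formulas for the residuals. A residual lies in the span of a few points of one cluster, and every vector in such a span is close in angle to the underlying subspace and correlates well with a further point of the cluster. A single moment estimate then rules out the other clusters. The only result quoted is the classical bound on the singular values of a Gaussian matrix. The proof also removes the restriction on the noise variance and the sampling density term from the original theorems.
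\end{abstract}

\section{Introduction}

Many high-dimensional data sets lie close to a union of low-dimensional subspaces. In subspace clustering one observes a set $\cY=\cY_1\cup\dots\cup\cY_L$ of $N$ points in $\R^m$, with $\cY_\ell$ near an unknown subspace $\cS_\ell$ of dimension $d_\ell$, and seeks to recover the clusters $\cY_\ell$.

The sparse subspace clustering (SSC) algorithm of Elhamifar and Vidal \cite{EV} writes each point as a sparse combination of the others and partitions the resulting graph. It was analyzed for random noiseless data in \cite{SC} and for noisy data in \cite{SEC,WX}. Dyer et al.\ \cite{DSB} proposed computing the combinations by orthogonal matching pursuit (OMP), and noiseless guarantees for this variant, SSC-OMP, appear in \cite{DSB,YRV,HTB}. Tschannen and B\"olcskei \cite{TB} treated noisy data and introduced SSC-MP, which uses matching pursuit (MP) \cite{MZ}. Their main result \cite[Thms.~1 and~2]{TB} gives a condition on the subspaces and the noise under which, with high probability, neither algorithm links points of different clusters.

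The proof in \cite{TB} bounds the component of the residual in $\cS_\ell$ from below and the orthogonal component from above, by different methods and separately for the two algorithms. It uses seven families of events and ten lemmata for OMP, and three more lemmata for MP. We know of no later proof of this result. The closest subsequent work is by Wu et al.\ \cite{Wu1,Wu2}, who single out the angle between the residual and the subspace as the decisive quantity. The deterministic conditions in \cite[Thm.~3.2]{Wu1} include a hypothesis on this angle in every iteration. The probabilistic analysis in \cite{Wu2} covers a generalization of OMP, but under a condition \cite[Eq.~(3.3)]{Wu2} that constrains $d_\ell/\sqrt m$ even for vanishing noise.

\paragraph*{Contributions}
We prove a strengthening of \cite[Thms.~1 and~2]{TB} from two short lemmata, neither of which mentions an algorithm. There are two simplifications.

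First, the choice made in an iteration depends only on the direction of the residual. We therefore control all directions in the span of any few points of a cluster at once (Lemma~\ref{le:in}). On such a span, both components of a vector can be compared with its coefficient vector, which cancels in their ratio. This disposes of the analysis of the residuals in \cite[Lem.~5, 7, 12, and~13]{TB}, with its pseudoinverses, uniformly random subspaces, and use of Borell's inequality. It also disposes of the distinction between OMP and MP.

Second, the correlation of the residual with a point of another cluster is bounded through one elementary moment inequality (Lemma~\ref{le:out}). The bound so obtained is the clustering condition itself. This replaces three families of events and the two concentration results behind them \cite[Lem.~2--4]{TB}.

Several ingredients come from earlier work. Running the pursuit on the correct cluster alone is a device used in \cite{YRV,HTB,TB}, and the rotational invariance of the resulting residuals is exploited in \cite{HTB,TB}. Lemma~\ref{le:out} is a noisy counterpart of \cite[Lem.~7.5]{SC}. The union bound over supports in Lemma~\ref{le:in} is the restricted isometry argument of Cand\`es and Tao \cite{CT}. Restricted isometries already serve in \cite[Lem.~7 and~13]{TB} to bound the orthogonal component, and we bound a maximal correlation by a root mean square as in \cite[Lem.~9]{TB}. None of these results is assumed here.

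\paragraph*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\vv}_0$ for the number of non-zero entries of $\vv$. For $\cT\subseteq[n]=\{1,\dots,n\}$, the complement is $\cTc$, the space of vectors supported on $\cT$ is $\R^{\cT}$, and $\mM_\cT$ consists of the columns of $\mM$ indexed by $\cT$. The range of $\mM$ is $\range(\mM)$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The symbol $\sim$ means equality in distribution, $\mathbb S^{q-1}$ is the unit sphere of $\R^q$, and logarithms are natural.

\section{Subspace clustering via matching pursuits}\label{sec:alg}

\subsection{The algorithms}

For each $\vy_i\in\cY$, both algorithms maintain a coefficient vector $\vb$, initially zero, and the residual $\vr=\vy_i-\sum_{j\ne i}b_j\vy_j$. An iteration selects an index $j\neq i$ that maximizes $|\ip{\vy_j}{\vr}|$, with ties resolved in any manner, and updates $\vb$ as follows.
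\begin{itemize}
\item \textbf{OMP} takes the least-squares coefficients of $\vy_i$ on the points selected so far.
\item \textbf{MP} adds $\ip{\vy_j}{\vr}/\norm{\vy_j}^2$ to $b_j$.
\end{itemize}
Two points are joined in the graph $G$ if one of them has a non-zero coefficient in the final representation of the other. Spectral clustering is then applied to $G$.

\subsection{Stopping criteria}

Both pursuits stop if all the correlations $\ip{\vy_j}{\vr}$, $j\ne i$, vanish. Under \emph{data-independent (DI) stopping} they also stop after $\smax$ iterations, and MP stops as soon as $\norm{\vb}_0=\pmax$. Under \emph{data-dependent (DD) stopping} they instead stop once $\norm{\vr}\le\tau$.

For DI-stopping, set $p=\smax$ in the case of OMP and $p=\pmax$ in the case of MP. Apart from the selection rule, the proof of our main result uses two evident properties.
\begin{itemize}
\item[(P1)] At the start of every iteration, $\norm{\vb}_0\le p-1$.
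\item[(P2)] If ties go to the smallest index, then applying one orthogonal matrix to all data points changes neither the coefficients nor the stopping time.
\end{itemize}

\section{Main results}

We work in the data model of \cite{TB}. The subspaces are fixed, and $\mU_\ell\in\R^{m\times d_\ell}$ is an orthonormal basis of $\cS_\ell$. The cluster $\cY_\ell$ consists of $n_\ell$ points of the form $\mU_\ell\va+\vz$, where $\va$ is uniform on $\mathbb S^{d_\ell-1}$, $\vz$ has law $\mathcal N(\mathbf 0,(\sigma^2/m)\mI)$, and all these vectors are independent. The affinity of two subspaces \cite{SC,SEC} is
\[
\aff(\cS_k,\cS_\ell)=\frac{\norm{\mU_k^T\mU_\ell}_F}{\sqrt{\min\{d_k,d_\ell\}}}.
\]
With $\dmax=\max_\ell d_\ell$, put
\[
\mu=\max_{k\ne\ell}\aff(\cS_k,\cS_\ell),\qquad
\eta=\sigma(4+2\sigma)\sqrt{\dmax/m}.
\]

\begin{definition}
The graph $G$ has the \emph{no false connections (NFC) property} if none of its edges joins points of different clusters.
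\end{definition}

\begin{theorem}[SSC-OMP and SSC-MP with DI-stopping]\label{th:DI}
Let $\sigma\ge0$ and $m\ge2\dmax$. Suppose that, for every $\ell\in[L]$,
\begin{equation}\label{eq:sparse}
n_\ell>d_\ell,\qquad 1\le p\le n_\ell-1,\qquad
p\log\frac{e(n_\ell-1)}{p}\le\frac{d_\ell}{1600}.
\end{equation}
If
\begin{equation}\label{eq:cond}
\mu\log(N^3\smax)+\eta\sqrt{\log(N^3\smax)}\le\frac14,
\end{equation}
then the graph produced by SSC-OMP, and likewise that produced by SSC-MP, has the NFC property with probability at least
\[
1-\frac3N-10\sum_{\ell\in[L]}e^{-d_\ell/1600}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:DI}. The theorems of Tschannen and B\"olcskei are a special case.

\begin{corollary}[{\cite[Thms.~1 and~2]{TB}}]\label{co:TB}
There are numerical constants $c_\rho>1$, $c_s\in(0,1/10]$, $c_d\in(0,1/18]$, and $c_m\in(0,1/8]$ for which the following holds. Let $m\ge2\dmax$, $\sigma\le1/2$, and $\rho_{\min}\coloneqq\min_\ell(n_\ell-1)/d_\ell\ge c_\rho$. Let $p\le c_sd_\ell/\log(e(n_\ell-1)/p)$ for all $\ell$.\footnote{As in \cite{TB}, where $\smax<c_sd_\ell$ is inferred from it, this inequality is understood for $p\le n_\ell-1$. It has spurious solutions just below $e(n_\ell-1)$, for which OMP would run out of points in $\cY_\ell$.} Set $c(\sigma)=10+13\sigma$ for OMP and $c(\sigma)=22+29\sigma$ for MP. If
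\begin{equation}\label{eq:TB}
\mu+\frac{10\sigma}{\sqrt{\log(N^3\smax)}}
\left(\sqrt{\frac{\dmax}{m}}\,c(\sigma)+\sqrt{\frac{2}{\rho_{\min}}}\Big(1+\frac32\sigma\Big)\right)
\le\frac1{8\log(N^3\smax)},
\end{equation}
then, under DI-stopping, $G$ has the NFC property with probability at least
\[
P^\star=1-\frac6N-5Ne^{-c_mm}-6\sum_{\ell\in[L]}n_\ell e^{-c_dd_\ell}.
\]
\end{corollary}

\begin{proof}
Take any $c_\rho>1$, $c_s=c_d=1/1600$, and $c_m=1/8$. Then \eqref{eq:sparse} holds. Multiplying \eqref{eq:TB} by $\log(N^3\smax)$ gives \eqref{eq:cond}, because $10c(\sigma)\ge4+2\sigma$. The probability in Theorem~\ref{th:DI} is at least $P^\star$, because $6n_\ell\ge10$.
\end{proof}

The constants are left unspecified in \cite{TB}, and we have not optimized ours. Theorem~\ref{th:DI} goes beyond Corollary~\ref{co:TB} in two respects. It allows $\sigma>1/2$, an extension anticipated in \cite{TB}. It also needs only $n_\ell>d_\ell$ and has no term in $\rho_{\min}^{-1/2}$. On the basis of experiments, that term was suggested in \cite{TB} to be fundamental. Theorem~\ref{th:DI} shows that it is unnecessary in the range \eqref{eq:sparse}. The experiments in question use $\smax=d_\ell/2$, which is outside this range.

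The same argument yields the companion result on DD-stopping.

\begin{theorem}[SSC-OMP and SSC-MP with DD-stopping]\label{th:DD}
Let $\sigma\le1/2$, $m\ge2\dmax$, $n_\ell>d_\ell$ for all $\ell$, and $\tau\in[0,2/3]$. Suppose that \eqref{eq:cond} holds with $\smax=N^3$. Then, with probability at least $1-6/N-10\sum_\ell e^{-d_\ell/1600}$, for every $\ell$ and every point of $\cY_\ell$, the coefficient vectors returned by OMP and by MP (if it terminates) each have at least
\[
p_\ell=\left\lfloor\frac{d_\ell}{1600\log(e(n_\ell-1))}\right\rfloor
\]
non-zero entries belonging to other points of $\cY_\ell$.
\end{theorem}

The proof is in Appendix~\ref{app:DD}. This statement contains \cite[Thm.~3]{TB}, with the constants chosen above. That theorem admits a subset of our thresholds $\tau$ and guarantees, with probability $P^\star$, a number of entries not exceeding $p_\ell$. It assumes \eqref{eq:TB} with $\smax=\max_\ell p_\ell$. Replacing this value by $N^3$ at most doubles $\log(N^3\smax)$, so our hypothesis follows.

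\appendices

\section{Proof of Theorem \ref{th:DI}}\label{app:DI}

Fix $\ell$ and write $\cS,\mU,d,n$ for $\cS_\ell,\mU_\ell,d_\ell,n_\ell$. Let $\mY=[\vy_1\,\cdots\,\vy_n]$ hold the points of $\cY_\ell$, and let $\rp$ and $\ro$ denote the components of a vector $\vr$ in $\cS$ and $\cS^\perp$.

Lemma~\ref{le:in} below provides an event $\cE$ on which the following holds. For every $\cT\subset[n]$ of size $p$ and every non-zero $\vv\in\R^\cT$, the vector $\vr=\mY\vv$ satisfies
\begin{align}
\norm{\rp}&>\tfrac23\norm{\vv},\label{eq:a}\\
\norm{\ro}&\le2\sigma\norm{\rp},\label{eq:b}\\
\max_{j\in\cTc}|\ip{\vy_j}{\vr}|&>\frac{\norm{\rp}}{2\sqrt d}.\label{eq:c}
\end{align}

For $i\in[n]$, the \emph{reduced run} is the pursuit of $\vy_i$ with only the other points of $\cY_\ell$ available. Let its ties go to the smallest index; almost surely there are none (Appendix~\ref{app:supp}). For $s\in[\smax]$, let $\vr_{i,s}$ be its residual at the start of iteration $s$, or $\mathbf 0$ if it has already stopped. This vector is a function of $\mY$ and hence independent of the other clusters. If $\mW$ is orthogonal and $\mW\cS=\cS$, then $\mW\mY\sim\mY$, so $\mW\vr_{i,s}\sim\vr_{i,s}$ by (P2). By Lemma~\ref{le:out} below, for $\vr=\vr_{i,s}$ and each point $\vy$ outside $\cY_\ell$, the event
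\begin{equation}\label{eq:F}
\cF(\vy,\vr)=\left\{\norm{\ro}\le2\sigma\norm{\rp}\ \text{ and }\ |\ip{\vy}{\vr}|>\frac{\norm{\rp}}{2\sqrt d}\right\}
\end{equation}
therefore has probability at most $3/(N^3\smax)$. There are at most $n\smax N$ triples $(i,s,\vy)$. Thus, except with probability
\begin{equation}\label{eq:fail}
10e^{-d/1600}+3n/N^2,
\end{equation}
the event $\cE$ occurs and none of the events $\cF(\vy,\vr_{i,s})$ does.

Suppose this is so. As long as $\norm{\vb}_0\le p-1$, which by (P1) covers every iteration, the residual of the reduced run is $\vr=\mY\vv$ with $v_i=1$ and $\norm{\vv}_0\le p$. By \eqref{eq:c}, some point of $\cY_\ell\setminus\{\vy_i\}$ has absolute correlation greater than $\norm{\rp}/(2\sqrt d)$ with $\vr$. In particular, the reduced run does not stop early through vanishing correlations. By \eqref{eq:b} and \eqref{eq:F}, no point outside $\cY_\ell$ exceeds this level in any iteration. By induction, the pursuit on all of $\cY$ makes the same selections as the reduced run and stops with it, so it selects only points of $\cY_\ell$. Summing \eqref{eq:fail} over $\ell$ proves the theorem.

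\medskip
It remains to prove the two lemmata. The first uses the following classical bound.

\begin{theorem}[{\cite[Thm.~II.13]{DS}; see also \cite[Cor.~5.35]{V}}]\label{th:DS}
Let $q\le k$ and $t\ge0$. With probability at least $1-2e^{-t^2/2}$, all singular values of a $k\times q$ standard Gaussian matrix are within $\sqrt q+t$ of $\sqrt k$.
\end{theorem}

\begin{lemma}\label{le:in}
There is an event $\cE$ of probability at least $1-10e^{-d/1600}$ on which \eqref{eq:a}--\eqref{eq:c} hold for $\vr=\mY\vv$, for all $\cT\subset[n]$ of size $p$ and all non-zero $\vv\in\R^\cT$.
\end{lemma}

\begin{proof}
By \eqref{eq:sparse} we have $p\le d/1600$ and $n-p\ge2d/3$, and by \eqref{eq:cond} we have $\eta\le1/4$. Realize the cluster as
\[
\mY=\mU\mG\mD+\frac{\sigma}{\sqrt m}\mH,
\]
where $\mG\in\R^{d\times n}$ and $\mH\in\R^{m\times n}$ are independent standard Gaussian matrices and the diagonal matrix $\mD$ normalizes the columns of $\mG$.

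Let $\mB$ be standard Gaussian with $k\ge2d/3$ rows, and let $\cV$ be a subspace of dimension at most $p$ that is independent of $\mB$. Then, except with probability $2e^{-d/800}$,
\begin{equation}\label{eq:iso}
0.9\sqrt k\,\norm{\vx}\le\norm{\mB\vx}\le1.1\sqrt k\,\norm{\vx}\qquad\text{for all }\vx\in\cV.
\end{equation}
Indeed, given $\cV$ and an orthonormal basis $\mQ$ of it, $\mB\mQ$ is standard Gaussian. Apply Theorem~\ref{th:DS} with $t=\sqrt d/20$, and note that $\sqrt p+t\le3\sqrt d/40\le\sqrt k/10$.

Let $\cE$ be the event that, for every $\cT$ of size $p$, \eqref{eq:iso} holds for
\[
\mG,\ \mH,\ \mU^T\mH\ \text{ on }\R^\cT,\qquad
(\mG_{\cTc})^T\ \text{ on }\range(\mU^T\mY_\cT),\qquad
(\mH_{\cTc})^T\ \text{ on }\range(\mY_\cT).
\]
The last two matrices are independent of $\mY_\cT$, as required. The number of sets $\cT$ is
\[
\binom np\le\sum_{j\le p}\binom{n-1}{j}\le\Big(\frac{e(n-1)}p\Big)^p\le e^{d/1600},
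\]
so $\cE$ fails with probability at most $5\cdot2e^{-d/800}\cdot e^{d/1600}=10e^{-d/1600}$.

On $\cE$, every column of $\mG$ has norm at most $1.1\sqrt d$, so every diagonal entry of $\mD$ is at least $1/(1.1\sqrt d)$. Since $\sigma\sqrt{d/m}\le\eta/4\le1/16$,
\begin{align*}
\norm{\rp}&\ge\norm{\mG\mD\vv}-\frac{\sigma}{\sqrt m}\norm{\mU^T\mH\vv}
\ge\Big(\frac9{11}-\frac{1.1}{16}\Big)\norm{\vv}>\frac23\norm{\vv},\\
\norm{\ro}&\le\frac{\sigma}{\sqrt m}\norm{\mH\vv}\le1.1\sigma\norm{\vv}\le2\sigma\norm{\rp}.
\end{align*}
These are \eqref{eq:a} and \eqref{eq:b}. They give $\norm{\vr}\le(1+2\sigma)\norm{\rp}$, and hence $\sigma\sqrt{d/m}\,\norm{\vr}\le\eta\norm{\rp}\le\norm{\rp}/4$. Using \eqref{eq:iso} for the last two matrices, we obtain
\[
\max_{j\in\cTc}|\ip{\vy_j}{\vr}|
\ge\frac{\norm{(\mY_{\cTc})^T\vr}}{\sqrt{n-p}}
\ge\frac{0.9\,\norm{\mU^T\vr}}{1.1\sqrt d}-\frac{1.1\,\sigma\norm{\vr}}{\sqrt m}
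\ge\Big(\frac9{11}-\frac{1.1}4\Big)\frac{\norm{\rp}}{\sqrt d}
>\frac{\norm{\rp}}{2\sqrt d},
\]
which is \eqref{eq:c}.
\end{proof}

\begin{lemma}\label{le:out}
Let $\vy$ be a point of $\cY_k$, $k\ne\ell$. Let $\vr$ be a random vector independent of $\vy$ such that $\mW\vr\sim\vr$ for all orthogonal $\mW$ with $\mW\cS=\cS$. Then $\cF(\vy,\vr)$ has probability at most $3/(N^3\smax)$.
\end{lemma}

\begin{proof}
Put $h=\lfloor\log(N^3\smax)\rfloor\ge1$ and $\Lnorm{X}=(\E\norm{X}^{2h})^{1/(2h)}$. If $\vxi$ is uniform on $\mathbb S^{q-1}$ or has law $\mathcal N(\mathbf 0,\mI_q/q)$, then every fixed matrix $\mM$ with $q$ columns satisfies
\begin{equation}\label{eq:mom}
\Lnorm{\mM\vxi}\le\sqrt{h/q}\,\norm{\mM}_F.
\end{equation}
For a single row and Gaussian $\vxi$, this is the inequality $1\cdot3\cdots(2h-1)\le h^h$ between the geometric and arithmetic means. For several rows, sum their squares by the triangle inequality in $L^h$. The spherical case follows because $\vg$ with law $\mathcal N(\mathbf 0,\mI_q/q)$ has a uniform direction independent of $\norm{\vg}$, and $\E\norm{\vg}^{2h}\ge(\E\norm{\vg}^2)^h=1$.

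Applying independent uniformly random orthogonal maps to $\cS$ and $\cS^\perp$ preserves the law of $\vr$. The event \eqref{eq:F} is invariant under scaling of $\vr$ and excludes $\rp=\mathbf 0$. After conditioning on $\norm{\rp}$ and $\norm{\ro}$, it thus suffices to treat
\[
\vr=\mU\vu+\beta\vw,\qquad 0\le\beta\le2\sigma,
\]
where $\beta$ is fixed and $\vu,\vw$ are independent uniform unit vectors in $\R^d$ and $\cS^\perp$. With $\vy=\mU_k\va+\vz$,
\[
\ip{\vy}{\vr}=\ip{\va}{\mU_k^T\mU\vu}+\beta\ip{\mU_k\va}{\vw}+\ip{\vz}{\vr}.
\]
Apply \eqref{eq:mom}, each time conditionally on the remaining variables, to $\va$ and then $\vu$ in the first term, to $\vw$ in the second, and to $\vz$ in the third. Since $\norm{\mU_k^T\mU}_F\le\mu\sqrt{d_k}$ and $m-d\ge m/2$, we get
\[
\Lnorm{\ip{\vy}{\vr}}
\le\frac{h\norm{\mU_k^T\mU}_F}{\sqrt{d_kd}}+2\sigma\sqrt{\frac h{m-d}}+\sigma(1+2\sigma)\sqrt{\frac hm}
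\le\frac{\mu h+\eta\sqrt h}{\sqrt d}\le\frac1{4\sqrt d},
\]
where the last step is \eqref{eq:cond}. By Markov's inequality, $|\ip{\vy}{\vr}|>1/(2\sqrt d)$ has probability at most $4^{-h}\le e^{-h}\le3/(N^3\smax)$.
\end{proof}

\section{Proof of Theorem \ref{th:DD}}\label{app:DD}

We may assume that all $d_k\ge2$, since otherwise the probability bound is negative. Fix $\ell$ with $p\coloneqq p_\ell\ge1$, and keep the notation of Appendix~\ref{app:DI}. Condition \eqref{eq:sparse} holds for this $\ell$, and the argument leading to \eqref{eq:fail} uses it for no other cluster. Apply that argument to OMP with $\smax=p$, and to MP with $\pmax=p$ and $\smax=N^3$. Except with probability $10e^{-d/1600}+6n/N^2$, the event $\cE$ occurs and, for all $i\in[n]$, both runs select only points of $\cY_\ell$ and do not stop early through vanishing correlations.

By \eqref{eq:a} and $v_i=1$, every iteration of these runs starts with $\norm{\vr}\ge\norm{\rp}>2/3\ge\tau$. All these iterations are therefore also performed under DD-stopping. In them, OMP selects $p$ distinct points.

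For MP, note that $\norm{\vy_j}\le1+1.1\sigma<2$ on $\cE$ for all $j\in[n]$. By \eqref{eq:c}, each iteration lowers $\norm{\vr}^2$ by $\ip{\vy_j}{\vr}^2/\norm{\vy_j}^2>1/(36d)$, starting from a value below $4$. There are hence fewer than $144d$ iterations, and $144d<N^3$ because $N>d\ge1600$. The run must end with $\norm{\vb}_0=p$, so MP also selects $p$ distinct points of $\cY_\ell$.

Almost surely, the coefficients of these points are non-zero at all later times (Appendix~\ref{app:supp}). A union bound over $\ell$ finishes the proof.

\section{Supplementary notes}\label{app:supp}

We check that two degenerate events have probability zero. The first matters only because we allow arbitrary tie-breaking rules, and the second only for Theorem~\ref{th:DD}. There are countably many finite sequences of selected indices, so we fix one and perform the updates along it. We use the fact that $\vy_i\in\cY_\ell$ almost surely avoids the kernel of a linear functional that depends only on the other data points and does not vanish on the span of $\cY_\ell\setminus\{\vy_i\}$. This holds because $\vy_i$ has a density if $\sigma>0$ and is uniform on the unit sphere of $\cS_\ell$ if $\sigma=0$.

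\paragraph*{Ties in the reduced run}
The residual is $\mP\vy_i$, where $\mP$ is a product of orthogonal projections determined by the other points of $\cY_\ell$. A tie between $j\neq j'$ at a non-zero level means that $\ip{\mP^T(\vy_j\pm\vy_{j'})}{\vy_i}=0$. This has probability zero unless $\vy_j\pm\vy_{j'}\in\ker\mP^T$. For OMP, the kernel is spanned by the fewer than $p$ selected points, which include neither $\vy_j$ nor $\vy_{j'}$. For MP, it is spanned by the last selected point, if any: almost surely no two points of $\cY_\ell$ are orthogonal, so each projection is injective on the range of the one applied before it. Both cases are excluded because any $d_\ell$ points of $\cY_\ell$ are almost surely linearly independent.

\paragraph*{Vanishing coefficients}
Suppose that $\vy_j\in\cY_\ell$ has been selected for $\vy_i\in\cY_\ell$. For OMP, the selected points are linearly independent, and $b_j$ is a linear functional of $\vy_i$ that equals $1$ at $\vy_j$. Hence $b_j\ne0$ almost surely. For MP, clearing the denominators turns $b_j$ into a polynomial in the data points. This is a real-analytic function on a product of spheres and Euclidean spaces, which is connected when all $d_k\ge2$. It equals $1$ when the noise is zero, $\vy_i=\vy_j$, and all other points are orthogonal to $\vy_j$. Its zero set therefore has measure zero.

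\begin{thebibliography}{99}

\bibitem{EV} E.~Elhamifar and R.~Vidal, ``Sparse subspace clustering: Algorithm, theory, and applications,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~35, no.~11, 2013.

\bibitem{SC} M.~Soltanolkotabi and E.~J. Cand\`es, ``A geometric analysis of subspace clustering with outliers,'' \emph{Ann. Statist.}, vol.~40, no.~4, 2012.

\bibitem{SEC} M.~Soltanolkotabi, E.~Elhamifar, and E.~J. Cand\`es, ``Robust subspace clustering,'' \emph{Ann. Statist.}, vol.~42, no.~2, 2014.

\bibitem{WX} Y.-X. Wang and H.~Xu, ``Noisy sparse subspace clustering,'' arXiv:1309.1233, 2013.

\bibitem{DSB} E.~L. Dyer, A.~C. Sankaranarayanan, and R.~G. Baraniuk, ``Greedy feature selection for subspace clustering,'' \emph{J. Mach. Learn. Res.}, vol.~14, pp.~2487--2517, 2013.

\bibitem{YRV} C.~You, D.~P. Robinson, and R.~Vidal, ``Scalable sparse subspace clustering by orthogonal matching pursuit,'' arXiv:1507.01238, 2015.

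\bibitem{HTB} R.~Heckel, M.~Tschannen, and H.~B\"olcskei, ``Dimensionality-reduced subspace clustering,'' arXiv:1507.07105, 2015.

\bibitem{TB} M.~Tschannen and H.~B\"olcskei, ``Noisy subspace clustering via matching pursuits,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~6, 2018. Numbering refers to arXiv:1612.03450.

\bibitem{MZ} S.~G. Mallat and Z.~Zhang, ``Matching pursuits with time-frequency dictionaries,'' \emph{IEEE Trans. Signal Process.}, vol.~41, no.~12, 1993.

\bibitem{Wu1} J.-Y. Wu, W.-H. Li, L.-C. Huang, Y.-P. Lin, C.-H. Liu, and R.-H. Gau, ``Provable noisy sparse subspace clustering using greedy neighbor selection: A coherence-based perspective,'' arXiv:2002.00401, 2020.

\bibitem{Wu2} J.-Y. Wu, L.-C. Huang, W.-H. Li, C.-H. Liu, and R.-H. Gau, ``Greedier is better: Selecting multiple neighbors per iteration for sparse subspace clustering,'' arXiv:2204.02572, 2022.

\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, 2005.

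\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I. North-Holland, 2001.

\bibitem{V} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge Univ. Press, 2012.

\end{thebibliography}

\end{document}
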